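# The Optimal Regret of Budgeted Linear Bandits with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted linear bandit, each pull yields a random reward and a random cost with means linear in the arm, and play ends when a budget $B$ is spent. Xia et al. (2015a) proved an $O(\log^2B)$ regret bound, assuming a unique optimal arm, a positive gap and a known lower bound on the expected costs. We show that the optimal regret is $(\mathcal C+o(1))\log B$, identify the constant $\mathcal C$, and give an algorithm that attains it knowing only the arm set and $B$. The arm set may be any compact set, optimal arms may tie, and the joint laws of reward and cost belong to no parametric family. The gap assumption is weakened to a sharpness condition that always holds on finite sets and polytopes. For nondegenerate noise and almost every parameter, this condition is also necessary for logarithmic regret. The same algorithm has regret $O(\sqrt B\log B)$ on every instance.

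**Keywords:** Budgeted Linear Bandit, Asymptotic Optimality, Empirical Likelihood

## 1. Introduction

A bandit problem asks a learner to choose repeatedly among arms whose quality it can discover only by trying them. In the multi-armed version the arms are unrelated. In the linear version they form a compact subset of $\mathbb R^d$ and the mean outcome is linear in the arm, so one arm carries information about the others. In applications such as ad bidding and cloud computing, each trial also has a random price, and the learner is limited by a budget $B$. It must then find the best ratio of expected reward to expected cost.

Xia et al. (2015a) analyzed both versions with continuous random costs. For multi-armed bandits, their Theorem 3 gives regret $O(\log B)$. For the more general linear model, their Theorem 7 gives regret of order
$$\frac{d^2\Delta_{\max}}{\lambda^4\Delta_{\min}^2}\log^2B. \tag{1}$$
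Here $\lambda$ is a known lower bound on the expected costs, and $\Delta_{\min}>0$ and $\Delta_{\max}$ are the smallest and largest ratio gaps to a unique optimal arm.

This paper determines the optimal regret of the linear model, including its leading constant. Our algorithm, Budget-PT (plan and test), estimates the optimal arms and computes the cheapest experiment that would confirm the estimate. It runs that experiment and then exploits while monitoring the outcomes.

The analysis meets three obstacles. First, the noise is nonparametric, so there is no likelihood ratio to test. We use a finite family of affine test functions instead. Second, logarithmic regret on an infinite arm set requires finding optimal arms exactly from noisy data. This is possible because only countably many faces can be sharp. Third, the constant is defined by an optimization problem that could be unstable under estimation error. We prove stability by perturbing rewards and costs separately.

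The contributions are as follows.

1. On every sharp instance, Budget-PT has regret $(\mathcal C+o(1))\log B$, and no uniformly good algorithm does better (Theorem 9). The algorithm also has a finite-budget bound that improves the order (1), and a gap-free bound.
2. Under a positive gap, $\mathcal C\le4(d-1)\gamma(1+\gamma)/\Delta_{\min}$, where $\gamma\le1/\lambda$ is the optimal ratio (Proposition 10). Compared with (1), this removes a factor $d\log B$ and all explicit dependence on $\lambda$. It is tight up to a universal factor.
3. Sharpness is necessary for logarithmic regret at almost every parameter when the noise is nondegenerate (Proposition 11).

Section 2 reviews earlier work. Section 3 presents the model, the algorithm and its analysis. Section 4 evaluates the constant, and Section 5 concludes.

## 2. Related Work

The relevant literature falls into two groups.

The first group has budgets. Logarithmic regret for unrelated arms was obtained by Tran-Thanh et al. (2012) for fixed costs, by Ding et al. (2013) for discrete costs, and by Xia et al. (2015a,b) for continuous costs. Flajolet and Jaillet (2015) reduce the prior knowledge required. Watanabe et al. (2017) attain the optimal constant for Bernoulli rewards and costs. Cayci et al. (2020) allow correlated rewards and costs, and match a lower bound up to a universal factor in the Gaussian case. With linear structure, Agrawal and Devanur (2016) prove square-root bounds under knapsack constraints. Sankararaman and Slivkins (2021) develop instance-dependent bounds for knapsack problems, with a reduction that covers linear contextual bandits. We know of no earlier determination of the optimal constant for budgeted linear bandits.

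The second group has structure but no costs. Graves and Lai (1997) express optimal regret as the value of an allocation problem, and our constant has their form. Lattimore and Szepesvári (2017) attain this value in Gaussian linear bandits, and Dong and Ma (2022) do so in general models with regular densities. Both assume finitely many arms and a unique optimum. Van Parys and Golrezaei (2020) use duality to treat convex structures with finitely many arms and reward values. For infinite arm sets, Hanawal et al. (2015) study polyhedra, and Zhao and Tan (2026) study logarithmic bounds under a sharpness condition.

We borrow several ideas. The outline of estimating, testing, committing and recovering comes from Lattimore and Szepesvári (2017) and Dong and Ma (2022). The dual form of the information comes from empirical likelihood (Owen, 2001) and Honda and Takemura (2010). The comparison of ratios by a determinant appears in the proof of Xia et al. (2015a), and our recovery phase is a variant of their Budget-CB. Lemma 3 is a version of the countability of perfect faces in convex geometry (Schneider, 2014).

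## 3. Budgeted Linear Bandits with Arbitrary Bounded Rewards and Costs

### 3.1. Problem Formulation

The arm set $\mathcal K\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. We take $d$ arms of maximal absolute determinant as the coordinate basis, so that $\mathcal K\subset[-1,1]^d$ by Cramer's rule. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm on $\mathbb R^2$, and $S=[0,1]^2$. For $\theta=(\mu^r,\mu^c)\in\mathbb R^{2d}$ and $x\in\mathbb R^d$, put
$$m_\theta(x)=(x^\top\mu^r,x^\top\mu^c),\qquad \Theta=\{\theta:m_\theta(\mathcal K)\subset(0,1)^2\},\qquad \bar\Theta=\{\theta:m_\theta(\mathcal K)\subset S\}.$$
The set $\Theta$ is open and convex. The set $\bar\Theta$ is compact, and $\|\mu^r\|,\|\mu^c\|\le\sqrt d$ on it.

An *instance* is a family $\nu=(\nu_x)_{x\in\mathcal K}$ of laws on $S$, weakly continuous in $x$, with means $m_\theta(x)=(r(x),c(x))$ for some $\theta\in\Theta$. Continuity is automatic if $\mathcal K$ is finite or the noise law is the same for all arms. In round $t$ the algorithm pulls $x_t$ and observes a fresh reward-cost pair $(r_t,c_t)\sim\nu_{x_t}$, whose two coordinates may be dependent.

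Let $T$ be the first round in which the total cost exceeds $B$. As in Xia et al. (2015a),
$$\mathrm{Regret}=R^*-\mathbb E\sum_{t\le T}r_t,$$
where $R^*$ is the best expected total reward when the instance is known. Algorithms know $\mathcal K$ and $B$. For convenience they keep pulling after round $T$, without those pulls being counted.

Define
$$\lambda=\min_{\mathcal K}c,\qquad \gamma=\max_{\mathcal K}\frac rc,\qquad \Delta(x)=\gamma-\frac{r(x)}{c(x)},\qquad g=\gamma\mu^c-\mu^r,\qquad \delta(x)=x^\top g=c(x)\Delta(x).$$
Then $0\le\delta\le\gamma\le1/\lambda$ on $\mathcal K$. Let $O=\{x\in\mathcal K:\delta(x)=0\}$ be the set of optimal arms, $L$ its span, and $\Pi$ the orthogonal projection onto $L^\perp$. Note that $\mathcal K\cap L=O$. Put $\Delta_{\min}=\inf_{\mathcal K\setminus O}\Delta$.

The instance, or its parameter, is **sharp** if for some $\kappa>0$,
$$\delta(x)\ge\kappa\|\Pi x\|\qquad\text{for all }x\in\mathcal K. \tag{2}$$
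This holds if $\Delta_{\min}>0$. It also holds for every instance when the convex hull of $\mathcal K$ is a polytope, since (2) passes from the vertices to their convex combinations.

An algorithm is **uniformly good** if, for every instance and all $a,p>0$, the expected number of rounds $t\le T$ with $\delta(x_t)\ge a$ is $o(B^p)$. By Lemma 1 below, this follows from the usual requirement of subpolynomial regret, and is equivalent to it for finite $\mathcal K$.

For a law $P$ on $S$ and $m\in S$, define
$$I(P,m)=\sup_f\{\mathbb E_P\log f(Z)-\log f(m)\}, \tag{3}$$
where $f$ ranges over the affine functions that are positive on $S$. For $m\in(0,1)^2$, Lemma 2 shows that this is the infimum of $\mathrm{KL}(P,Q)$ over laws $Q$ with mean $m$.

Let $A$ be the set of $\theta'\in\Theta$ such that $m_{\theta'}=m_\theta$ on $O$ and some arm has ratio greater than $\gamma$ under $\theta'$. For a finite measure $w$ on $\mathcal K$, put $G_w(\theta')=\int I(\nu_x,m_{\theta'}(x))\,dw(x)$. Our constant is
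$$\mathcal C(\nu)=\inf\Big\{\int\delta\,dw:\ G_w(\theta')\ge1\text{ for all }\theta'\in A\Big\}. \tag{4}$$

### 3.2. Algorithm

Assume $B\ge3$, and set
$$\ell=\log B,\qquad h=\lceil\log\ell\rceil,\qquad \epsilon=\ell^{-1/8},\qquad \epsilon_j=\sqrt{\log(Bj)/j}.$$
The algorithm uses three ingredients.

*A finite menu of arms.* By Lemma 3, the subspaces $L$ of sharp parameters can be listed as $L_1,L_2,\dots$, where the list may be finite or empty. Fix finite sets $D_1\subset D_2\subset\cdots$ of arms with dense union, such that $D_k$ contains a basis of $L_i$ for each $i\le k$. The menu is $D=D_k$ for the largest $k\le h$ such that $\#D_k\le h$ and
$$\operatorname{dist}(x,L_i)\ge1/h\qquad\text{for all }i\le k,\ x\in D_k\setminus L_i.$$
Each fixed $k$ qualifies for large $B$, so the chosen index tends to infinity. For finite $\mathcal K$ one can take $D_k=\mathcal K$.

*A finite family of test functions.* Let $F_h$ be the set of affine functions with integer coefficients that map $S$ into $[1,h]$. Their values at three corners determine them, so $\#F_h\le h^3$. Define $I_h$ by restricting (3) to $F_h$.

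*A comparison of ratios.* For $a,b\in\mathbb R^2$, let $[a,b]=a_1b_2-a_2b_1$. Moving both arguments by at most $\epsilon$ within $S$ changes $[a,b]$ by at most $4\epsilon$. Also,
$$[m_\theta(y),m_\theta(x)]=c(y)\delta(x)-c(x)\delta(y). \tag{5}$$
For a finite set $E$ of arms, let $\Pi_E$ be the orthogonal projection onto $(\operatorname{span}E)^\perp$, and put
$$\mathrm{Bad}(E)=\{\theta'\in\bar\Theta:[m_{\theta'}(e),m_{\theta'}(\Pi_Ey)]<0\text{ for some }e\in E,\ y\in\mathcal K\}.$$
Call $E$ *well conditioned* if it is nonempty and every $y\in\mathcal K$ satisfies $y-\Pi_Ey=\sum_{x\in E}\alpha_xx$ for some coefficients with $\sum|\alpha_x|\le h$.

**Algorithm 1** Attempt($n$)

1. *Estimate.* Pull each $x\in D$ exactly $n$ times, obtaining the empirical law $\hat\nu_x$ with mean $\hat m(x)$. Let $E=\{x\in D:[\hat m(y),\hat m(x)]\le4\epsilon\text{ for all }y\in D\}$. Abort unless $E$ is well conditioned. Fix $e_0\in E$.
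2. *Plan.* Let $\hat A=\{\theta'\in\mathrm{Bad}(E):|m_{\theta'}(x)-\hat m(x)|\le3\epsilon\text{ for all }x\in E\}$. Choose integers $0\le q_x\le h\ell$ minimizing $\sum_{x\in D}q_x[\hat m(e_0),\hat m(x)]$ subject to
$$\sum_{x\in D}q_xI_h(\hat\nu_x,m_{\theta'}(x))\ge(1+1/h)\ell\qquad\text{for all }\theta'\in\hat A.$$
Abort if this is infeasible.
3. *Test.* Pull each $x\in D$ another $n+q_x$ times, and let $\tilde\nu_x$ be the empirical law of these new outcomes. Abort unless
$$\sum_{x\in D}(n+q_x)I_h(\tilde\nu_x,m_{\theta'}(x))\ge\ell+3h\log h\qquad\text{for all }\theta'\in\hat A.$$
4. *Exploit.* In cycles $j=1,2,\dots$, pull each arm of $E$ once. Let $\bar m_j(x)$ be the average of the $j$ outcomes of $x$ in this step. Abort if $|\bar m_j(x)-\hat m(x)|>\epsilon+\epsilon_j$ or $[\bar m_j(x),\bar m_j(y)]>4\epsilon_j$ for some $x,y\in E$.

**Algorithm 2** Budget-PT (Input: $\mathcal K$, $B$)

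1. Run Attempt($\lceil\ell^{1/2}\rceil$). If it aborts, run Attempt($\lceil\ell^{3/2}\rceil$).
2. *Recover.* If both attempts abort, or no menu qualifies, repeat the following forever. From the $u$ pulls made so far in this phase, compute
$$W=\mathrm{Id}+\sum x_sx_s^\top,\qquad \bar\mu^r=W^{-1}\sum r_sx_s,\qquad \bar\mu^c=W^{-1}\sum c_sx_s.$$
Let $b(x)=\beta\|x\|_{W^{-1}}$, where $\beta=\sqrt d+\frac12\sqrt{2\ell+d\log(1+u)}$. Put $r^+(x)=x^\top\bar\mu^r+b(x)$ and $c^-(x)=x^\top\bar\mu^c-b(x)$. Pull an arm with $c^-\le0$ if there is one. Otherwise pull a maximizer of $r^+/c^-$.

The first attempt produces the optimal constant. The second makes recovery so unlikely that its regret is negligible even when $\Delta_{\min}=0$.

### 3.3. Regret Analysis

We first relate the regret to $\delta$ and collect properties of $I$ and $A$. We then prove the lower and upper bounds. Throughout, $t_0=\lceil2B/\lambda\rceil$, and $C$ denotes a universal constant that may change between lines.

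**Lemma 1** *Every algorithm satisfies $|\mathrm{Regret}-\mathbb E\sum_{t\le T}\delta(x_t)|\le\gamma$ and $\mathbb E(T-t_0)_+\le3/\lambda$. Hence, for any event $\Omega$,*
$$\mathrm{Regret}\le\mathbb E\Big[\mathbf 1_\Omega\sum_{t\le t_0}\delta(x_t)\Big]+\gamma t_0\mathbb P(\Omega^c)+\frac{4\gamma}\lambda. \tag{6}$$

**Proof** Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{-c_t}$ is at most $e^{-\lambda/2}$. Markov's inequality gives $\mathbb P(T>t)\le e^{B-\lambda t/2}$. Summing over $t\ge t_0$ proves the tail bound.

The event $\{T\ge t\}$ is determined before round $t$, so
$$\mathbb E\sum_{t\le T}r_t=\gamma\,\mathbb E\sum_{t\le T}c_t-\mathbb E\sum_{t\le T}\delta(x_t).$$
The total cost lies in $(B,B+1]$. Applying the identity to all algorithms, including one that always pulls an optimal arm, gives $\gamma B\le R^*\le\gamma(B+1)$. The claims follow. ■

**Lemma 2** *Let $P$ be a law on $S$ with mean $m_P$.*

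*(a) $I$ and $I_h$ are nonnegative and convex in $m$, and $I(P,m)=0$ exactly when $m=m_P$. Each $I_h$ is jointly continuous, and $I_h\uparrow I$.*

*(b) If $m\in[b,1-b]^2$ with $b>0$, then $I(P,m)\le|m-m_P|/b$.*

*(c) Every law $Q$ with mean $m$ has $\mathrm{KL}(P,Q)\ge I(P,m)$. For $m\in(0,1)^2$ and $s>0$, there is a law $Q=Q(P,m,s)$ with mean $m$, weakly continuous in $(P,m,s)$, such that $\mathrm{KL}(P,Q)\le I(P,m)+s$.*

**Proof** The expression in (3) is unchanged by scaling $f$, so for $I$ it suffices to consider $f_a(z)=1+a^\top(z-m)$.

(a) The choice $f=1$ gives nonnegativity, and each $-\log f$ is convex. Jensen's inequality gives $I(P,m_P)=0$. If $m\ne m_P$, taking $a$ to be a small positive multiple of $m_P-m$ gives a positive value. The function $I_h$ is a finite maximum of continuous functions. Approximating $f$ with rational coefficients and clearing denominators shows that $I_h\uparrow I$.

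(b) Positivity of $f_a$ forces $\|a\|_1\le1/b$, and $\mathbb E_P\log f_a\le a^\top(m_P-m)$.

(c) The first claim is the variational inequality $\mathrm{KL}(P,Q)\ge\mathbb E_P\log f-\log\mathbb E_Qf$.

For the second, let $P_s=e^{-s}P+(1-e^{-s})P^\square$, where $P^\square$ is uniform on the four corners. The set of $a$ with $f_a>0$ on $S$ is open, convex and bounded. On this set, $\mathbb E_{P_s}\log f_a$ is strictly concave and tends to $-\infty$ at the boundary. It therefore has a unique maximizer $a$. This maximizer is continuous in $(P,m,s)$: nearby objectives converge uniformly on a small ball around $a$, and concavity then keeps their maximizers in that ball.

Stationarity gives $\mathbb E_{P_s}[(Z-m)/f_a]=0$. Since $1/f_a=1-a^\top(Z-m)/f_a$, it also gives $\mathbb E_{P_s}[1/f_a]=1$. Thus $dQ=dP_s/f_a$ defines a law with mean $m$ that depends continuously on $(P,m,s)$. Finally, $dP/dQ\le e^sf_a$, so $\mathrm{KL}(P,Q)\le s+I(P,m)$. ■

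Next we describe the geometry. Let
$$N=\{u\in L^\perp:x^\top u\ge0\text{ for all }x\in\mathcal K\},$$
and let $N^\circ$ be the interior of this convex cone in $L^\perp$. Condition (2) says that the ball of radius $\kappa$ around $g$ in $L^\perp$ lies in $N$. Thus sharpness is equivalent to $g\in N^\circ$.

Let $V=\{\theta':m_{\theta'}=m_\theta\text{ on }L\}$. For $\theta'=(\mu'^r,\mu'^c)\in V$, put $g(\theta')=\gamma\mu'^c-\mu'^r$, which lies in $L^\perp$. Then
$$A=\{\theta'\in V\cap\Theta:g(\theta')\notin N\}\ \subset\ A^+:=\{\theta'\in V\cap\bar\Theta:g(\theta')\notin N^\circ\}.$$
The lower bound only sees $A$, whereas the algorithm must handle a neighborhood of the compact set $A^+$. Lemmas 4 and 5 show that this difference has no cost.

**Lemma 3** *For a given $\mathcal K$, only countably many subspaces $L$ arise from sharp parameters.*

**Proof** For each such $L$, fix a basis of $L$ consisting of arms. Consider the points $y-u$, where $y$ is a strictly positive combination of this basis and $u\in N^\circ$. They form a nonempty open subset of $\mathbb R^d$. It suffices to show that these sets are disjoint for different $L$.

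Suppose $y-u=y'-u'$, where the primed vectors correspond to $L'$. Then
$$\|y-y'\|^2=(y-y')^\top(u-u')=-y^\top u'-y'^\top u\le0,$$
so $y=y'$ and $u=u'$. As $u\in N^\circ$, we have $x^\top u>0$ for every arm $x\notin L$. Hence $L=\operatorname{span}(\mathcal K\cap u^\perp)$. The same formula holds for $L'$, so $L=L'$. ■

**Lemma 4** *Let $\nu$ be sharp and $\theta'\in A^+$. There is $\theta''\in V\cap\Theta$ such that $\theta_s=(1-s)\theta'+s\theta''$ lies in $A$ for all $s\in(0,1]$.*

**Proof** For any $\theta''\in V\cap\Theta$ we have $\theta_s\in V\cap\Theta$, so we only need $g(\theta_s)\notin N$.

Suppose first that $x^\top\mu'^c=0$ for some arm $x$. Take $\theta''=(\mu^r,(1-\eta)\mu'^c+\eta\mu^c)$, where $\eta\in(0,1)$ satisfies $\gamma\eta c(x)<r(x)$. Then $x^\top g(\theta')\le0$ and $x^\top g(\theta'')<0$, so $x^\top g(\theta_s)<0$.

Otherwise, compactness gives $\tau>0$ such that $(\mu'^r,\mu'^c-\tau g)\in V\cap\bar\Theta$. Take
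$$\theta''=(1-\eta)(\mu'^r,\mu'^c-\tau g)+\eta\theta,$$
where $\eta\in(0,1)$ is small enough that $\rho=(1-\eta)\tau\gamma-\eta>0$. Then
$$(1-s\eta)\,g(\theta')=g(\theta_s)+s\rho g.$$
If $g(\theta_s)$ were in $N$, the right side would be in $N^\circ$, because $g\in N^\circ$. This contradicts $\theta'\in A^+$. ■

**Lemma 5** *Let $\nu$ be sharp. Then $\mathcal C(\nu)<\infty$. Moreover, let $w_n$ be finite measures with $\sup_n\int\delta\,dw_n<\infty$ and $\liminf_nG_{w_n}(\theta')\ge1$ for each $\theta'\in A$. Then $\liminf_n\inf_{A^+}G_{w_n}\ge1$.*

**Proof** Let $w$ be counting measure on the $d$ basis arms. By Lemma 2(a), $G_w$ is lower semicontinuous on $\bar\Theta$ and vanishes only at $\theta\notin A^+$. It is therefore bounded away from zero on $A^+$, and a multiple of $w$ is feasible in (4).

Suppose the second claim fails. Along a subsequence there are $\theta^n\in A^+$ with $\theta^n\to\theta'\in A^+$ and $G_{w_n}(\theta^n)\le1-\zeta$, for some $\zeta>0$. Take $\theta''$ from Lemma 4.

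For all $\phi\in V$ in a small neighborhood of $\theta''$, the means $m_\phi(x)$ stay uniformly away from the boundary of $S$. By (2), $|m_\phi(x)-m_\theta(x)|=|m_{\phi-\theta}(\Pi x)|$ is at most a constant times $\delta(x)$. Lemma 2(b) thus gives a bound $G_{w_n}(\phi)\le M$, uniform in $n$ and in these $\phi$.

Fix $s\in(0,1)$, and write $\theta_s=(1-s)\theta^n+s\phi^n$. Then $\phi^n\in V$ and $\phi^n\to\theta''$. By convexity,
$$1\le\liminf_nG_{w_n}(\theta_s)\le1-\zeta+sM,$$
which is false for small $s$. ■

The lower bound rests on the following change of measure.

**Lemma 6** *Fix a uniformly good algorithm and any instance. Define the measure $w_B(\cdot)=\ell^{-1}\sum_{t\le\lfloor B\rfloor}\mathbb P(x_t\in\cdot)$. Then $\int\delta\,dw_B\le(\mathrm{Regret}+\gamma)/\ell$. Also, for all $\theta'\in A$ and $\eta>0$,*
$$\liminf_{B\to\infty}\Big(G_{w_B}(\theta')+\eta\int\delta\,dw_B\Big)\ge1.$$

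**Proof** Costs are at most one, so $T>\lfloor B\rfloor$, and the first claim follows from Lemma 1.

($\mathcal S1$) *An alternative instance.* Set $\nu'_x=\nu_x$ on $O$ and $\nu'_x=Q(\nu_x,m_{\theta'}(x),\eta\delta(x))$ elsewhere. Then
$$\mathrm{KL}(\nu_x,\nu'_x)\le I(\nu_x,m_{\theta'}(x))+\eta\delta(x). \tag{7}$$
The family $\nu'$ is continuous off $O$ by Lemma 2(c). As $x$ approaches $O$, the right side of (7) tends to zero by Lemma 2(b). Pinsker's inequality then gives continuity at points of $O$. So $\nu'$ is an instance with parameter $\theta'$.

($\mathcal S2$) *Distinguishing the two instances.* Let $\delta'$ be the analogue of $\delta$ for $\nu'$. It is positive on $O$, so $\delta+\delta'\ge2a$ on $\mathcal K$ for some $a>0$. Let $H$ be the event that $\delta(x_t)\ge a$ in at least half of the first $\lfloor B\rfloor$ rounds. On $H^c$, at least half of these rounds have $\delta'(x_t)\ge a$. Uniform goodness and Markov's inequality give
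$$\mathbb P_\nu(H)+\mathbb P_{\nu'}(H^c)\le B^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the two laws of these rounds. By the chain rule and (7), this divergence is at most $\ell\,(G_{w_B}(\theta')+\eta\int\delta\,dw_B)$. ■

We now turn to Budget-PT. The next lemma does not need sharpness.

**Lemma 7** *On every instance there is an event $\Omega_0$, of probability at least $1-18/B$, on which*
$$\sum_{s\le t}\delta(x_s)^2\le Cd^2\lambda^{-2}\log^2(Bt)\qquad\text{for all }t\ge1.$$

**Proof** ($\mathcal S1$) *The event.* Let $\Omega_0$ be the event that:

- (i) no attempt passes Step 3 with $\theta\in\hat A$;
- (ii) $|\bar m_j(x)-m_\theta(x)|\le\epsilon_j$ whenever $\bar m_j(x)$ is computed;
- (iii) throughout recovery, $|x^\top(\bar\mu^r-\mu^r)|\le b(x)$ and $|x^\top(\bar\mu^c-\mu^c)|\le b(x)$ for all $x$.

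For (i), condition on the history before Step 3 and fix $f_x\in F_h$ for each $x\in D$. The product of $f_x(Z)/f_x(m_\theta(x))$ over all pulls of Step 3 has mean one, because each $f_x$ is affine. The test statistic at $\theta$ is the logarithm of the largest of at most $h^{3h}$ such products. By Markov's inequality and a union bound, (i) fails with probability at most $1/B$ per attempt.

By Hoeffding's inequality, (ii) fails with probability at most $4h\sum_j(Bj)^{-2}\le7/B$ per attempt.

For (iii), the noise is $\frac12$-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-1/B$, at all times
$$\|\bar\mu^r-\mu^r\|_W\le\|\mu^r\|+\tfrac12\sqrt{2\ell+\log\det W}.$$
The same holds for costs. Since $\det W\le(1+u)^d$, (iii) fails with probability at most $2/B$.

($\mathcal S2$) *The attempts.* Steps 1–3 and the first cycle make at most $h(2n+h\ell+1)\le C\ell^2$ pulls, each with $\delta^2\le\lambda^{-2}$.

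Suppose that $\Omega_0$ holds and cycle $j$ ends without an abort. We claim that
$$\delta(e)\le(8h+1/\epsilon)\,\epsilon_j/\lambda\qquad\text{for all }e\in E. \tag{8}$$
If $\epsilon_j>\epsilon$, this follows from $\delta\le1/\lambda$. Otherwise $|m_\theta-\hat m|\le\epsilon+2\epsilon_j\le3\epsilon$ on $E$, so (i) implies $\theta\notin\mathrm{Bad}(E)$. The second check in Step 4 and (ii) give $|[m_\theta(e),m_\theta(x)]|\le8\epsilon_j$ for $e,x\in E$. Write an optimal arm as $x^*=\Pi_Ex^*+\sum_{x\in E}\alpha_xx$ with $\sum|\alpha_x|\le h$. By (5) and bilinearity,
$$-c(x^*)\delta(e)=[m_\theta(e),m_\theta(\Pi_Ex^*)]+\sum_{x\in E}\alpha_x[m_\theta(e),m_\theta(x)]\ge-8h\epsilon_j.$$
This proves (8).

If $j+1\ge2$ cycles have begun by round $t$, then by (8) their total contribution is at most
$$h(j+1)(8h+1/\epsilon)^2\epsilon_j^2\lambda^{-2}\le C\ell\lambda^{-2}\log(Bt).$$

($\mathcal S3$) *Recovery.* By (iii), the pulled arm $x$ satisfies $r^+(x)\ge\gamma c^-(x)$ in both cases of the selection rule. Hence
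$$\delta(x)\le\min\{\gamma,\,2(1+\gamma)b(x)\}\le(4\beta/\lambda)\min\{1,\|x\|_{W^{-1}}\}.$$
Each pull multiplies $\det W$ by $1+\|x\|^2_{W^{-1}}$, and $\min\{1,v\}\le2\log(1+v)$ for $v\ge0$. So the terms $\min\{1,\|x\|_{W^{-1}}^2\}$ sum to at most $2d\log(1+t)$ by round $t$. Since $\beta^2\le Cd\log(Bt)$, the lemma follows. ■

A *batch* is the set of outcomes of one arm in Step 1 or in Step 3. Call it *accurate* if the empirical means of both coordinates, and of $\log f$ for all $f\in F_h$, are within $\epsilon$ of their expectations. An accurate batch estimates $I_h(\nu_x,m)$ within $\epsilon$ for all $m$ simultaneously.

**Lemma 8** *Let $\nu$ be sharp and $\eta>0$. For all sufficiently large $B$, every $x\in D\setminus O$ has $\delta(x)\ge\kappa/h$. Moreover, on $\Omega_0$, an attempt whose batches are all accurate never aborts, and it satisfies*
$$E=D\cap O,\qquad \sum_xq_x\delta(x)\le(\mathcal C(\nu)+2\eta)\ell.$$

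**Proof** ($\mathcal S1$) *The optimal arms of the menu are identified.* For large $B$, the menu contains a fixed basis of $L$, and its arms outside $O$ are at distance at least $1/h$ from $L$. Thus (2) gives the first claim.

If $x\in D\cap O$, then (5) is nonpositive for all $y$, so $x\in E$. If $x\in D\setminus O$, take $y\in D\cap O$. Then (5) is at least $\lambda\kappa/h>8\epsilon$, so $x\notin E$. Hence $E=D\cap O$ and $\Pi_E=\Pi$. The fixed basis makes $E$ well conditioned once $h$ is large.

($\mathcal S2$) *A fixed allocation with slack.* By Lemma 5 applied to a constant sequence, any $w$ feasible in (4) has $G_w\ge1$ on $A^+$. Scaling up a nearly optimal one slightly, we obtain $w$ with $\int\delta\,dw<\mathcal C(\nu)+\eta$ and $G_w>1$ on $A^+$.

The relatively open sets $\{\theta'\in\bar\Theta:\int I_p(\nu_x,m_{\theta'}(x))\,dw>1\}$ increase with $p$. They cover $A^+$ by monotone convergence, so one of them contains $A^+$. For this $p$, the integrand is uniformly continuous on $\mathcal K\times\bar\Theta$. We may therefore move the mass of $w$ to finitely many nearby points of $\bigcup_kD_k$. This gives $w^\circ$ and $\zeta>0$ such that $\sum_xw^\circ_x\delta(x)<\mathcal C(\nu)+\eta$ and
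$$A^+\subset U:=\Big\{\theta'\in\bar\Theta:\sum_xw_x^\circ I_p(\nu_x,m_{\theta'}(x))>1+\zeta\Big\}.$$
None of $w^\circ,p,\zeta,U$ depends on $B$.

($\mathcal S3$) *For large $B$, accuracy in Step 1 implies $\hat A\subset U$.* Otherwise there are budgets tending to infinity, accurate samples, and points $\theta_i=(\mu_i^r,\mu_i^c)\in\hat A\setminus U$. By the definition of $\mathrm{Bad}(E)$, there are $e_i\in O$ with
$$u_i:=\Pi\big((e_i^\top\mu_i^r)\mu_i^c-(e_i^\top\mu_i^c)\mu_i^r\big)\notin N.$$
Pass to a subsequence with $\theta_i\to\theta'\in\bar\Theta\setminus U$ and $e_i\to e\in O$. On the fixed basis of $L$ we have $|m_{\theta_i}-m_\theta|\le4\epsilon\to0$, so $\theta'\in V$. Hence $u_i\to c(e)g(\theta')$, and this limit is not in $N^\circ$. Thus $\theta'\in A^+\subset U$, a contradiction.

($\mathcal S4$) *The plan is cheap and the test passes.* For large $B$, the menu contains the support of $w^\circ$, we have $h\ge p$, and $q_x^\circ:=\lceil\ell w_x^\circ\rceil\le h\ell$. On $\hat A\subset U$,
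$$\sum_xq_x^\circ I_h(\hat\nu_x,m_{\theta'}(x))\ge\ell\Big(1+\zeta-\epsilon\sum_xw_x^\circ\Big)\ge(1+1/h)\ell.$$
So $q^\circ$ is feasible in Step 2. By (5), each coefficient of the objective is within $4\epsilon$ of $c(e_0)\delta(x)$. Every admissible allocation has total at most $h^2\ell$. Optimality of $q$ therefore gives
$$\sum_xq_x\delta(x)\le\sum_xq_x^\circ\delta(x)+8\epsilon h^2\ell/\lambda\le(\mathcal C(\nu)+2\eta)\ell.$$

By accuracy and $I_h\ge0$, the statistic in Step 3 is at least $(1+1/h-2\epsilon h^2)\ell$ on $\hat A$. This exceeds $\ell+3h\log h$ for large $B$. Finally, (5) vanishes for pairs of arms in $E$. Condition (ii) of $\Omega_0$ and the accuracy of $\hat m$ then prevent any abort in Step 4. ■

Combining the lemmas gives the main result.

**Theorem 9** *Let $\mathcal K$ be any compact arm set.*

*(a) Budget-PT is uniformly good. For every instance and every $B\ge3$, its regret is at most*
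$$C\min\Big\{\frac{d^2\log^2(B/\lambda)}{\lambda^3\Delta_{\min}},\ \frac{d\sqrt B\,\log(B/\lambda)}{\lambda^{3/2}}\Big\}+\frac C{\lambda^2}.$$

*(b) On every sharp instance, every uniformly good algorithm satisfies*
$$\liminf_{B\to\infty}\frac{\mathrm{Regret}}{\log B}\ge\mathcal C(\nu).$$

*(c) On every sharp instance, Budget-PT satisfies*
$$\lim_{B\to\infty}\frac{\mathrm{Regret}}{\log B}=\mathcal C(\nu)<\infty.$$

**Proof** (a) By Lemma 7, on $\Omega_0$ we have $\sum_{t\le t_0}\delta(x_t)^2\le\Lambda:=Cd^2\lambda^{-2}\log^2(B/\lambda)$. Every nonzero value of $\delta$ is at least $\lambda\Delta_{\min}$. Together with the Cauchy–Schwarz inequality, this gives
$$\sum_{t\le t_0}\delta(x_t)\le\min\{\Lambda/(\lambda\Delta_{\min}),\sqrt{t_0\Lambda}\}.$$
Now apply (6) with $\Omega=\Omega_0$. Likewise, the expected number of rounds $t\le T$ with $\delta(x_t)\ge a$ is at most $\Lambda/a^2+18t_0/B+3/\lambda$. This proves uniform goodness.

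(b) Suppose that $\mathrm{Regret}/\ell\to v<\infty$ along a sequence of budgets. Along it, $\int\delta\,dw_B$ is bounded. Letting $\eta\downarrow0$ in Lemma 6 gives $\liminf G_{w_B}(\theta')\ge1$ for each $\theta'\in A$. By Lemma 5, for each $\zeta>0$ the measure $(1+\zeta)w_B$ is eventually feasible in (4). Hence $\mathcal C(\nu)\le(1+\zeta)v$ for every $\zeta>0$.

(c) For $i=1,2$, let $\Omega_i$ be the event that attempt $i$ draws no inaccurate batch. An attempt draws at most $2h$ batches. The size of each is at least $n$ and is fixed before it is drawn. Hoeffding's inequality bounds the failure probability by
$$4h(h^3+2)\exp(-2n\epsilon^2/h^2).$$
We have $n\epsilon^2\ge\ell^{1/4}$ in the first attempt and $n\epsilon^2\ge\ell^{5/4}$ in the second. Thus $\mathbb P(\Omega_1^c)=o(\ell^{-3})$ and $\mathbb P(\Omega_2^c)=o(1/B)$.

Fix $\eta>0$ and take $B$ large. On $\Omega_0\cap\Omega_1$, Lemma 8 gives
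$$\sum_{t\le t_0}\delta(x_t)\le2\gamma h\lceil\sqrt\ell\rceil+(\mathcal C(\nu)+2\eta)\ell.$$
On $\Omega_0\cap\Omega_2$, recovery is never reached and only menu arms are pulled. These satisfy $\delta\le(h/\kappa)\delta^2$, so the sum is at most $h\Lambda/\kappa=O(h\ell^2)$. Applying (6) with $\Omega=\Omega_0\cap\Omega_2$ yields
$$\mathrm{Regret}\le(\mathcal C(\nu)+2\eta+o(1))\ell+O(h\ell^2)\,\mathbb P(\Omega_1^c)+O(1).$$
The middle term vanishes and $\eta$ is arbitrary, so $\limsup\mathrm{Regret}/\ell\le\mathcal C(\nu)$. Parts (a) and (b) give the reverse inequality. ■

Three comments place the theorem in context.

- Part (c) reduces the growth rate in Theorem 7 of Xia et al. (2015a) from $\log^2B$ to $\log B$. By part (b), its constant cannot be improved on any sharp instance.
- At finite budgets, part (a) replaces the factor $\Delta_{\max}/(\lambda^4\Delta_{\min}^2)$ in (1) by $1/(\lambda^3\Delta_{\min})$, without knowledge of $\lambda$. Its proof uses only boundedness and conditional means, so it also covers their martingale noise. Parts (b) and (c) use our assumption of fixed laws that vary continuously with the arm.
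- The second bound in part (a) depends on the instance only through $\lambda$. It is a distribution-free guarantee of the kind that Xia et al. left for future work.

## 4. The Value of the Constant

### 4.1. Linear Bandits with a Positive Gap

**Proposition 10** *If $\Delta_{\min}>0$, then $\mathcal C(\nu)\le4(d-\dim L)\gamma(1+\gamma)/\Delta_{\min}$.*

**Proof** Let $k=d-\dim L$. If $k=0$ then $A$ is empty, so assume $k\ge1$. Put $\sigma_x^2=\gamma(1+\gamma)c(x)$ and $Y(z)=\gamma z_2-z_1$.

($\mathcal S1$) *Information from one arm.* We show that if $m\in S$ and $u=\delta(x)-Y(m)$ satisfies $|u|\le\delta(x)$, then
$$I(\nu_x,m)\ge u^2/(4\sigma_x^2). \tag{9}$$
Take $f=1+a(Y-Y(m))$ with $a=u/(2\sigma_x^2)$. Since $\delta(x)\le\gamma c(x)$ and $Y$ takes values in $[-1,\gamma]$, we have $|f-1|\le1/2$ on $S$. Under $\nu_x$,
$$\mathbb E(Y-Y(m))^2=\operatorname{Var}Y+u^2\le\mathbb EY^2\le\gamma^2c(x)+r(x)\le\sigma_x^2.$$
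The inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ gives $\mathbb E\log f\ge au-a^2\sigma_x^2$, which is (9).

($\mathcal S2$) *An allocation.* The vectors $y_x=\Pi x/\delta(x)$, for $x\in\mathcal K\setminus O$, form a compact set spanning $L^\perp$. The theorem of Kiefer and Wolfowitz (1960) provides a finitely supported probability $\pi$ such that
$$\max_x(v^\top y_x)^2\le k\sum_x\pi_x(v^\top y_x)^2\qquad\text{for all }v\in L^\perp.$$
Set $w_x=4k\pi_x\sigma_x^2/\delta(x)^2$.

For $\theta'\in A$, the vector $v=g-g(\theta')$ has $\max_xv^\top y_x>1$. Move $\theta'$ toward $\theta$ until $\max_x|v^\top y_x|=1$. By Lemma 2(a), this does not increase $G_w$. Now (9), with $u=\delta(x)v^\top y_x$, gives $G_w(\theta')\ge k\sum_x\pi_x(v^\top y_x)^2\ge1$. So $w$ is feasible, and its objective value is $4k\gamma(1+\gamma)\sum_x\pi_x/\Delta(x)$. ■

### 4.2. Multi-armed Bandits

When $\mathcal K$ is the standard basis, the arms are unrelated and every instance is sharp. Write $\mu_i^c$ and $\Delta_i$ for the expected cost and ratio gap of arm $i$, and let
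$$J_i=\inf\{I(\nu_i,m):m\in(0,1)^2,\ m_1>\gamma m_2\}.$$
An alternative must raise the ratio of some suboptimal arm above $\gamma$, and may leave the other arms unchanged. So the constraints in (4) reduce to $w_iJ_i\ge1$ for $i\notin O$. Convexity and (9) give $J_i\ge\delta(i)^2/(4\sigma_i^2)$. Therefore
$$\mathcal C(\nu)=\sum_{i\notin O}\frac{\mu_i^c\Delta_i}{J_i}\le\sum_{i\notin O}\frac{4\gamma(1+\gamma)}{\Delta_i}.$$
In Theorem 3 of Xia et al. (2015a), the coefficient for arm $i$ is $8(1+1/\lambda+\Delta_i/2)^2/(\Delta_i\mu_i^c)$. This is larger by a factor of at least $2/\mu_i^c$.

This case also shows that Proposition 10 is tight. Give each of $d$ arms an independent Bernoulli reward and cost, with mean cost $c=1/(2+2\gamma)$. Let one arm have ratio $\gamma$ and the others ratio $\gamma-\Delta$, where $0<\Delta\le\gamma/2$. Recall that the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Raising only the reward gives $J_i\le2c\Delta^2/\gamma$, and lowering only the cost gives $J_i\le4c\Delta^2/\gamma^2$. Hence
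$$\mathcal C(\nu)\ge\frac{d-1}\Delta\max\Big\{\frac\gamma2,\frac{\gamma^2}4\Big\}\ge\frac{(d-1)\gamma(1+\gamma)}{6\Delta}.$$

### 4.3. Instances That Are Not Sharp

**Proposition 11** *Fix $\mathcal K$ and $\mu^c$. The following holds for Lebesgue-almost every $\mu^r$ with $\theta=(\mu^r,\mu^c)\in\Theta$. Suppose that $\theta$ is not sharp, and let $\nu$ be an instance with parameter $\theta$ in which every $\nu_x$ has a nonsingular covariance matrix. Then $\mathcal C(\nu)=\infty$, and every uniformly good algorithm has $\mathrm{Regret}/\log B\to\infty$.*

**Proof** ($\mathcal S1$) *Quadratic growth.* The function $\Gamma(\mu)=\max_xx^\top\mu/c(x)$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every point. Let $\mu^r$ be such a point. The gradient there equals the subgradient $x^*/c(x^*)\in L$, for any $x^*\in O$. Thus, for some $M>0$,
$$\Gamma(\mu^r+v)\le\gamma+M\|v\|^2\qquad\text{for all }v\in L^\perp.$$
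Here the expansion covers small $v$ and the Lipschitz bound covers the rest. It follows that $x^\top v\le\delta(x)+M\|v\|^2$ for every arm $x$. Taking $v=\Pi x/(2M)$ gives $\|\Pi x\|^2\le4M\delta(x)$.

($\mathcal S2$) *Nearby alternatives.* Since $g\notin N^\circ$, there are arbitrarily small $v\in L^\perp$ with $g-v\notin N$. For small such $v$, the parameter $\theta'=(\mu^r+v,\mu^c)$ lies in $A$, and its means lie in a fixed square $[b,1-b]^2$ with $b>0$.

There is $b'>0$ with $\log(1+y)\le y-b'y^2$ on $(-1,1/b]$. By compactness, all the covariance matrices have eigenvalues at least some $\sigma^2>0$. For $f_a$ as in Lemma 2, with $m=m_{\theta'}(x)$, we get
$$\mathbb E_{\nu_x}\log f_a\le\|a\|\,|x^\top v|-b'\sigma^2\|a\|^2\le\frac{(x^\top v)^2}{4b'\sigma^2}\le M'\|v\|^2\delta(x),\qquad M'=\frac M{b'\sigma^2}.$$
Hence $G_w(\theta')\le M'\|v\|^2\int\delta\,dw$ for every $w$. Letting $v\to0$ gives $\mathcal C(\nu)=\infty$. Lemma 6 gives $\liminf\mathrm{Regret}/\ell\ge1/(M'\|v\|^2+\eta)$, and we let $v,\eta\to0$. ■

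The covariance condition holds whenever the laws have densities. For such noise, on any compact arm set, Budget-PT therefore attains the optimal limit of $\mathrm{Regret}/\log B$, finite or infinite, at almost every parameter.

## 5. Conclusions and Future Work

We have determined the optimal logarithmic regret of budgeted linear bandits on all sharp instances, for arbitrary compact arm sets and nonparametric bounded rewards and costs. One algorithm attains it while keeping a finite-budget guarantee on every instance.

Several questions remain. First, Budget-PT is a theoretical construction: its planning step is not known to be efficient, and its regret may approach the limit slowly. A practical algorithm with the same constant would be valuable. Second, the algorithm uses the value of $B$, and it would be useful to remove this requirement. Third, Proposition 11 does not identify the optimal growth rate on instances that are not sharp, and we do not claim that the gap-free bound is optimal in $\lambda$.
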